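\documentclass[a4paper,10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fn}[1]{\|#1\|_{\mathrm F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\calS}{\mathcal S}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\QStat}{\mathsf{QStat}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\acc}{acc}

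\title{Learning the long-time dynamics of every bounded-degree Hamiltonian\\ with quantum statistical queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that for \emph{every} local Hamiltonian $H$ of bounded degree on $n$ qubits, and for all times $t\le\poly(n)$ outside a set of inverse-polynomial measure, the unitary $e^{-iHt}$ can be learned in polynomial time from quantum statistical queries to its Choi state. The learner sees a single evolution time and knows neither that time nor the interaction graph. Earlier algorithms in this regime need $H$ to be the only local conserved quantity, whereas ours assumes nothing about symmetries, integrability or conservation laws. It rests on a reduction, by linear algebra, from arbitrary Hamiltonians to commuting families. The same reduction recovers $H$ itself from the two times $t$ and $\sqrt2\,t$, with no exceptional set.

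Both restrictions in the main theorem are necessary. The cost must grow exponentially with the degree. Moreover, there are bounded-degree local Hamiltonians whose evolution, at one resonant time $t\le\poly(n)$, applies a highly nonlocal phase oracle and needs $2^{n^{\Omega(1)}}$ queries at every inverse-polynomial tolerance.
\end{abstract}

\tableofcontents

\section{Introduction}

Most unitaries that are known to be efficiently learnable act on local operators in a simple way. They have small light cones, concentrated Pauli spectra, or Clifford or Gaussian structure. Angrisani~\cite{angrisani} asked which unitaries remain learnable under a very weak form of access, namely \emph{quantum statistical queries} (QSQs)~\cite{agy} to the Choi state. Such a query returns one expectation value, up to an adversarial additive error. He showed that these queries suffice for juntas, shallow circuits and several classes of quantum Boolean functions, while some circuits of polynomial size need exponentially many.

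The evolution $U=e^{-iHt}$ of a local Hamiltonian resembles a shallow circuit when $t$ is small. When $t$ is polynomial in the number of qubits, its light cones cover the system and it has none of the structure listed above. It does, however, conserve $H$. Cedillo Vayson de Pradenne, Cotler and Huang~\cite{pch} recently used this fact to recover the direction of $H$ from one long evolution time, provided that $H$ is the only approximately conserved local operator. They prove that this condition holds for several random ensembles and some explicit families. They also point out that it fails in the worst case, where there may be many conserved quantities and $U$ need not determine $H$ at all.

That $H$ cannot be identified does not prevent us from learning $U$. We therefore ask:
\begin{center}
\emph{Is the long-time evolution of every local Hamiltonian efficiently learnable\\ from a single evolution time?}
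\end{center}
For Hamiltonians of bounded degree in the QSQ model, we show that the answer is yes at almost all times, and that it can be no at the remaining ones.

\paragraph{Our contributions.}
A Hamiltonian has degree $\Delta$ if each qubit takes part in at most $\Delta$ of its Pauli terms. In the informal statements below the locality and the degree are constants, the coefficients lie in $[-1,1]$, and the interaction graph is arbitrary and unknown. All queries have inverse-polynomial tolerance and efficiently measurable observables.
\begin{itemize}
\item For every $H$, and every $t\in[0,T]$ outside a set of measure $\eta$, the unitary $e^{-iHt}$ is learnable with error $\eps$ in time $\poly(n,T,1/\eps,1/\eta)$ (Theorem~\ref{thm:main}). At an exceptional time the algorithm may report failure, but it never returns a wrong answer.
\item For every $H$ and every known $t\ge1$, the coefficients of $H$ are learnable in time $\poly(n,t,1/\eps)$ from the Choi states at times $t$ and $\sqrt2\,t$ (Theorem~\ref{thm:two}).
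\end{itemize}
In the first result the error is measured in the average-case distance of Ref.~\cite{angrisani}. The learner is improper: it outputs a circuit for $U\otimes U^\dagger$, rather than a Hamiltonian that generates $U$. Two unconditional lower bounds show that its hypotheses are needed.
\begin{itemize}
\item The cost must be $2^{\Omega(\Delta)}$, even at typical times (Proposition~\ref{prop:degree}).
\item The exceptional set cannot be removed. There is a family of $9$-local Hamiltonians of bounded degree whose evolutions, at a known time $t\le\poly(n)$, need $2^{n^{\Omega(1)}}$ queries (Theorem~\ref{thm:resonant}).
\end{itemize}

To see the idea behind the algorithm, ignore all errors. Two-point functions reveal the space $\mathcal V$ of local operators that commute with $U$. At a typical time these are exactly the local operators that commute with $H$. Hence $H$ lies in $\mathcal V$ and also commutes with all of $\mathcal V$, so it belongs to the centre of $\mathcal V$. The centre can be computed by linear algebra, but its dimension may grow with $n$, so we cannot search it. However, its elements commute with one another. If two of them, $K$ and $K'$, have the same terms at qubit $j$, then $e^{iK'}e^{-iK}=e^{i(K'-K)}$ acts trivially on that qubit. This holds however much $K$ and $K'$ differ elsewhere in the light cone. Within the centre, the evolution of one qubit therefore depends on only $\Delta$ coefficients. We search over these for each qubit separately and combine the $n$ answers, which need not be consistent with a single Hamiltonian.

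With noisy data, $\mathcal V$ and its centre are unstable, since no spectral gap is available. We replace them by an explicit ellipsoid (Lemma~\ref{lem:ellipsoid}).

\paragraph{Related work.}
Polynomially many copies of the Choi state determine any circuit of polynomial size, but not efficiently in general~\cite{zhao}. Methods for shallow circuits~\cite{angrisani,shallow} have a cost exponential in the size of the light cone. The Hamiltonian learning algorithms of Refs.~\cite{hkt,blmt,shintong} use time steps below a threshold set by the interaction strength. Ref.~\cite{slo} allows a lower bound on the evolution time, but its learner chooses the times and interleaves the evolution with control operations.

Recovering a Hamiltonian from what it conserves goes back at least to Refs.~\cite{qiranard,quench}, and Ref.~\cite{zhan} learns conservation laws from dynamics. Cui et al.~\cite{cui} use energy conservation to distinguish every local Hamiltonian evolution from a Haar-random unitary, without learning it. The closest work is Ref.~\cite{pch}. Our Lemma~\ref{lem:nonres} is a version of its Theorem~B.1, and we repeat its argument for completeness. The new step is the treatment of arbitrary conserved quantities. The cost in Ref.~\cite{pch} does not grow with $t$ when only the direction of $H$ is wanted. Ours does, and it yields a circuit for the evolution. The combination of single-qubit answers into one circuit is the sewing method of Huang et al.~\cite{shallow}, based on an identity of Arrighi, Nesme and Werner~\cite{anw}.

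Our lower bounds use the variance method of Ref.~\cite{ahs}, and Proposition~\ref{prop:degree} adapts the quadratic-phase example of Refs.~\cite{ahs,angrisani}. That example has unbounded degree. Our bounded-degree construction borrows Feynman's clock~\cite{feynman}, branching programs over groups~\cite{barrington}, the distance of turbo-like codes~\cite{bms} and Prouhet's equal sums of powers~\cite{pte}.

\paragraph{Open questions.}
\begin{enumerate}
\item Can one efficiently find a single local Hamiltonian that generates $U$?
\item Our hard instances are not geometrically local. Are nearest-neighbour chains learnable at all times?
\item Our lower bounds concern QSQs only. Can resonant times be computationally hard for a learner holding copies of the Choi state?
\item Can the running time be reduced to $f(\Delta)\poly(n,T,1/\eps,1/\eta)$?
\end{enumerate}

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and use $|x|$ for the Euclidean norm of a real vector. The operator norm is $\norm{A}$, the trace norm is $\norm{A}_1$, and the trace distance between states is $\frac12\norm{\rho-\sigma}_1$.

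\medskip\noindent\textbf{Frobenius norm.}
For an operator on a space of dimension $N$, let $\fn{A}^2=\Tr[A^\dagger A]/N$. This norm is unitarily invariant, and the Pauli strings are orthonormal for it. Hermitian $A,B$ satisfy the standard bounds (Lemma~\ref{lem:exp})
\begin{equation}\label{eq:exp}
\fn{e^{iA}-e^{iB}}\le\fn{A-B},\qquad \fn{e^{iA}e^{iB}-e^{i(A+B)}}\le\tfrac12\fn{[A,B]}.
\end{equation}

\medskip\noindent\textbf{Influence.}
If $A=\sum_P\widehat A_PP$ is the Pauli expansion of $A$, the influence of qubit $j$ is $\Inf_j(A)=\sum_{P:P_j\ne I}|\widehat A_P|^2$~\cite{mo}. Thus $\Inf_j(A)^{1/2}$ is the Frobenius distance from $A$ to the operators that act trivially on qubit $j$. A Pauli string with $P_j\ne I$ anticommutes with exactly two of $X_j,Y_j,Z_j$, so
\begin{equation}\label{eq:inf}
\Inf_j(A)=\frac18\sum_{O\in\{X_j,Y_j,Z_j\}}\fn{[A,O]}^2.
\end{equation}

\medskip\noindent\textbf{Choi states.}
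The Choi state of an $n$-qubit unitary $U$ is $\ket{v(U)}=2^{-n/2}\sum_x\ket x\otimes U\ket x$. It satisfies
\begin{equation}\label{eq:choi}
\bra{v(U)}B^\top\otimes A\ket{v(U)}=2^{-n}\Tr[AUBU^\dagger].
\end{equation}
The distance used in Ref.~\cite{angrisani} is the trace distance between Choi states,
\[
D(U,V)=\sqrt{1-|\langle v(U)|v(V)\rangle|^2}\le\fn{U-V}.
\]

\medskip\noindent\textbf{Hamiltonians.}
A \emph{dictionary} is a known set $\calS=\{P_1,\dots,P_m\}$ of non-identity Pauli strings. The main example is the set of all strings of weight at most $k$, for which $m=O(n^k)$. For $x\in\R^m$ let $H_x=\sum_ax_aP_a$. Then $\fn{H_x}=|x|$ and $\norm{H_x}\le\sum_a|x_a|\le\sqrt m\,|x|$.

We write $x^{(j)}$ for the restriction of $x$ to the indices $a$ such that $P_a$ acts nontrivially on qubit $j$. In particular, $\Inf_j(H_x)=|x^{(j)}|^2$. For $1\le\Delta\le m$, define
\[
\Ham(\calS,\Delta)=\{H_\lambda:\ \lambda\in[-1,1]^m,\ \text{each }\lambda^{(j)}\text{ has at most }\Delta\text{ nonzero entries}\}.
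\]
The degree bound applies to the Hamiltonian and not to the dictionary.

\section{Quantum statistical query learning}

A query to the oracle $\QStat_\rho$ consists of a Hermitian $M$ with $\norm M\le1$ and a tolerance $\tau>0$. The answer is any number within $\tau$ of $\Tr[M\rho]$. When $\rho$ is the Choi state of $U$, we write $\QStat_U$.

\begin{definition}\label{def:learn}
An algorithm \emph{learns $U$ with error $\eps$} if it outputs a description of a $2n$-qubit unitary $W$ such that $\fn{W-U\otimes U^\dagger}\le\eps$.
\end{definition}

This implies $D(W,U\otimes U^\dagger)\le\eps$. Discarding the second register and its reference from $\ket{v(W)}$ leaves a state $\sigma_W$ within trace distance $\eps$ of the Choi state of $U$. Our lower bounds apply even to the weaker task of describing any state that is close to the Choi state.

\subsection{Useful primitives}

Let $Q_U$ be the real positive semidefinite $m\times m$ matrix defined by
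\[
x^\top Q_Ux=\fn{[U,H_x]}^2\qquad(x\in\R^m).
\]

\begin{lem}[Two kinds of queries]\label{lem:queries}
Let $U$ be a unitary.
\begin{enumerate}
\item From $m^2$ queries to $\QStat_U$ with tolerance $\tau$, one obtains a symmetric matrix $\widehat Q$ with $\norm{\widehat Q-Q_U}\le2m\tau$.
\item For a known unitary $V$, one query with tolerance $\tau$ gives $\Inf_j(V^\dagger U)$ to within $\tau$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $C_{ab}=2^{-n}\Tr[P_aUP_bU^\dagger]$. By Eq.~\eqref{eq:choi} this is the expectation of $P_b^\top\otimes P_a$. Expanding $\fn{UH_xU^\dagger-H_x}^2$ gives $Q_U=2I-C-C^\top$. Each entry is thus known to within $2\tau$, which proves the first part.

For the second part, Eqs.~\eqref{eq:inf} and~\eqref{eq:choi} show that $\Inf_j(V^\dagger U)$ is the expectation of the projector
\[
\frac34I-\frac14\sum_{O\in\{X_j,Y_j,Z_j\}}O^\top\otimes VOV^\dagger.\qedhere
\]
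\end{proof}

\begin{remark}[No ancillas are needed]
Both queries reduce to quantities $2^{-n}\Tr[AUPU^\dagger]$ with $P$ a Pauli string. To estimate one, prepare a random state from a product eigenbasis of $P$, apply $U$ once, measure $A$, and multiply the outcome by the eigenvalue.
\end{remark}

Let $\mathsf F_j$ swap the $j$-th qubits of two $n$-qubit registers, and let $\mathsf F=\prod_j\mathsf F_j$. In the next lemma, $n$-qubit unitaries act on the first register.

\begin{lem}[Sewing, adapted from Ref.~\cite{shallow}]\label{lem:sew}
Suppose that $\Inf_j(V_j^\dagger U)\le\xi$ for every $j\in[n]$. Then $W=\big(\prod_{j=1}^nV_j\mathsf F_jV_j^\dagger\big)\mathsf F$ satisfies $\fn{W-U\otimes U^\dagger}\le n\sqrt{2\xi}$.
\end{lem}
\begin{proof}
Conjugation by $\mathsf F_j$ fixes the strings $P\otimes I$ with $P_j=I$. It maps the others to distinct strings that act nontrivially on the second register. Hence $\fn{[A,\mathsf F_j]}^2=2\Inf_j(A)$, and
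\[
\fn{U\mathsf F_jU^\dagger-V_j\mathsf F_jV_j^\dagger}=\fn{[V_j^\dagger U,\mathsf F_j]}\le\sqrt{2\xi}.
\]
Also $\big(\prod_jU\mathsf F_jU^\dagger\big)\mathsf F=U\mathsf FU^\dagger\mathsf F=U\otimes U^\dagger$. Replacing the $n$ factors one at a time proves the bound.
\end{proof}

\section{Bounded-degree Hamiltonian dynamics}

\subsection{Conserved quantities at typical times}

At most times, an operator $H_x$ that almost commutes with $e^{-iHt}$ also almost commutes with $H$. It matters that this holds for all $x$ simultaneously.

\begin{lem}[Adapted from Theorem B.1 in Ref.~\cite{pch}]\label{lem:nonres}
Let $H$ be Hermitian with $\norm H\le m$. Let $T\ge1$, $\eta\in(0,1)$ and $\Gamma=13m^2T^2/\eta$. For all $t\in[0,T]$ outside a set of Lebesgue measure at most $\eta$,
\[
\fn{[tH,H_x]}\le\Gamma\,\fn{[e^{-iHt},H_x]}\qquad\text{for every }x\in\R^m.
\]
\end{lem}
\begin{proof}
Work in an eigenbasis of $H$, with eigenvalues $E_p$, and set $\beta=\eta/(2mT)$. Call a matrix position $(p,q)$ \emph{resonant} at time $t$ if $\omega t$ is within $\beta$ of a nonzero multiple of $2\pi$, where $\omega=E_p-E_q$.

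As $t$ ranges over $[0,T]$, at most $|\omega|T/\pi$ nonzero multiples are approached, each for a time at most $2\beta/|\omega|$. So each position is resonant on a set of measure at most $\beta T$. At a non-resonant position,
\begin{equation}\label{eq:nonres}
|1-e^{i\omega t}|\ge\frac{\beta}{\pi mT}\,|\omega t|.
\end{equation}
Indeed, if $|\omega t|\le\pi$ the left side is at least $2|\omega t|/\pi$. Otherwise it is at least $2\beta/\pi$, while $|\omega t|\le2mT$.

Let $\mathcal R_t$ be the orthogonal projection that keeps only the resonant entries of a matrix. Let $(B_i)$ be an orthonormal basis of the span of the $m$ matrices $[H,P_a]$. Then
\[
\int_0^T\sum_i\fn{\mathcal R_tB_i}^2\,dt\le m\beta T=\eta/2.
\]
Outside a set of measure at most $\eta$, the integrand is therefore at most $3/4$. For such $t$, Cauchy--Schwarz gives $\fn{\mathcal R_tB}^2\le\frac34\fn B^2$ for every $B$ in the span. The non-resonant part of $[tH,H_x]$ thus has norm at least $\frac12\fn{[tH,H_x]}$.

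The $(p,q)$ entries of $[e^{-iHt},H_x]$ and $[tH,H_x]$ have moduli $|1-e^{i\omega t}|\,|(H_x)_{pq}|$ and $|\omega t|\,|(H_x)_{pq}|$. Eq.~\eqref{eq:nonres} now gives the claim with the constant $2\pi mT/\beta\le\Gamma$.
\end{proof}

\subsection{Reduction to commuting Hamiltonians}\label{sec:reduction}

We absorb the time into the coefficients and write $tH=H_\kappa$, with $\kappa\in[-T,T]^m$. Throughout this subsection, $Q$ is a positive semidefinite matrix and $\Gamma>0$ is a number such that
\begin{equation}\label{eq:hyp}
\kappa^\top Q\kappa=0,\qquad \fn{[H_\kappa,H_x]}^2\le\Gamma^2\,x^\top Qx\quad\text{for all }x\in\R^m.
\end{equation}
The first condition says that $H_\kappa$ is conserved. The second says that it commutes with everything that is conserved.

Fix an accuracy $\gamma>0$ and suppose that we know a symmetric matrix $\widehat Q$ with
\begin{equation}\label{eq:delta}
\norm{\widehat Q-Q}\le\delta:=\Big(\frac{\gamma}{3m\Gamma T}\Big)^2.
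\end{equation}
Put $A=\widehat Q+2\delta I$, so that $Q+\delta I\preceq A\preceq Q+3\delta I$. Let $a_1,\dots,a_m$ be the columns of $A^{-1/2}$, and define the positive definite quadratic form
\begin{equation}\label{eq:psi}
\Psi(y)=\frac1{m\Gamma^2}\sum_{b=1}^m\fn{[H_y,H_{a_b}]}^2+\frac{|y|^2}{mT^2}.
\end{equation}
The sum equals $\sum_{a,b}(A^{-1})_{ab}\,2^{-n}\Tr\big[[H_y,P_a]^\dagger[H_y,P_b]\big]$. The matrix of $\Psi$ can therefore be computed in polynomial time, by inverting $A$ and multiplying Pauli strings.

\begin{lem}[The commuting ellipsoid]\label{lem:ellipsoid}
We have $\Psi(\kappa)\le2$. Every $y$ with $\Psi(y)\le3$ satisfies
\[
\fn{[H_y,H_\kappa]}\le\gamma\qquad\text{and}\qquad\sum_a|y_a|\le2mT.
\]
\end{lem}
\begin{proof}
Each column satisfies $a_b^\top Qa_b\le a_b^\top Aa_b=1$. By Eq.~\eqref{eq:hyp}, the first term of $\Psi(\kappa)$ is at most $1$. So is the second, since $|\kappa|^2\le mT^2$.

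Now let $\Psi(y)\le3$. Expand $\kappa=\sum_bc_ba_b$ with $c=A^{1/2}\kappa$. Since $\kappa^\top Q\kappa=0$, we have $|c|^2=\kappa^\top A\kappa\le3\delta mT^2$. By Cauchy--Schwarz,
\[
\fn{[H_y,H_\kappa]}^2\le|c|^2\sum_b\fn{[H_y,H_{a_b}]}^2\le3\delta mT^2\cdot3m\Gamma^2=\gamma^2.
\]
Finally, $\sum_a|y_a|\le\sqrt m\,|y|\le\sqrt3\,mT$.
\end{proof}

We next build a short list of candidates for each qubit $j$. A \emph{guess} is a vector $g$, indexed like $\kappa^{(j)}$, with at most $\Delta$ nonzero entries, all in $(\gamma/\Delta)\mathbb Z\cap[-T,T]$. There are at most $(1+2mT\Delta/\gamma)^\Delta$ guesses. Extend each guess to the whole system by solving the least-squares problem
\begin{equation}\label{eq:ls}
y(g)=\operatorname*{arg\,min}_{y\in\R^m}\ \Psi(y)+\frac{|y^{(j)}-g|^2}{\gamma^2}.
\end{equation}
Let $L_j$ be the list of those $y(g)$ with $\Psi(y(g))\le3$.

\begin{lem}[A local guess undoes the evolution of one qubit]\label{lem:list}
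Suppose that $\kappa^{(j)}$ has at most $\Delta$ nonzero entries.
\begin{enumerate}
\item For all $y\in L_j$ and $\mu\in[0,\sqrt2]$, we have $\fn{e^{i\mu H_y}e^{-i\mu H_\kappa}-e^{i\mu H_{y-\kappa}}}\le\gamma$.
\item There is a $y\in L_j$ with $\Inf_j(e^{i\mu H_y}e^{-i\mu H_\kappa})\le(1+3\mu)^2\gamma^2$ for all $\mu\in[0,\sqrt2]$.
\end{enumerate}
\end{lem}
\begin{proof}
The first part follows from Eq.~\eqref{eq:exp} and Lemma~\ref{lem:ellipsoid}, because $\mu^2/2\le1$.

For the second part, round the entries of $\kappa^{(j)}$ towards zero to obtain a guess $g$ with $|g-\kappa^{(j)}|\le\gamma$. The objective in Eq.~\eqref{eq:ls} is at most $3$ at $\kappa$, and hence also at $y=y(g)$. Therefore $y\in L_j$ and
\[
|y^{(j)}-\kappa^{(j)}|\le(\sqrt3+1)\gamma\le3\gamma.
\]
Let $G$ be obtained from $H_{y-\kappa}$ by deleting the terms that act on qubit $j$. Then $\fn{H_{y-\kappa}-G}\le3\gamma$. By the first part and Eq.~\eqref{eq:exp}, the unitary $e^{i\mu H_y}e^{-i\mu H_\kappa}$ is within $(1+3\mu)\gamma$ of $e^{i\mu G}$, which acts trivially on qubit $j$.
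\end{proof}

\subsection{Learning the evolution from a single time}

\begin{algorithm}[H]
\caption{Learning Hamiltonian dynamics with statistical queries}\label{alg:main}
\begin{algorithmic}
\State Set $\gamma=\eps/(6n)$ and $\Gamma=13m^2T^2/\eta$, and define $\delta$ by Eq.~\eqref{eq:delta}.
\State Obtain an estimate $\widehat Q$ of $Q_U$ from $m^2$ queries with tolerance $\delta/(2m)$.
\State Compute the form $\Psi$ and the lists $L_1,\dots,L_n$.
\For{$j=1$ to $n$}
\State For each $y\in L_j$, estimate $\Inf_j(e^{iH_y}U)$ with tolerance $\gamma^2$.
\State Choose a $y$ whose estimate is at most $17\gamma^2$ and set $V_j=e^{-iH_y}$.
\State If there is no such $y$, report failure and stop.
\EndFor
\State \textbf{return} $W=\big(\prod_jV_j\mathsf F_jV_j^\dagger\big)\mathsf F$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Learning every bounded-degree evolution via QSQs]\label{thm:main}
Let $T\ge1$ and $\eps,\eta\in(0,1)$. For every $H\in\Ham(\calS,\Delta)$ there is a set $\mathcal B_H\subseteq[0,T]$ of measure at most $\eta$ such that, for all $t\in[0,T]\setminus\mathcal B_H$, Algorithm~\ref{alg:main} learns $U=e^{-iHt}$ with error $\eps$. The algorithm is deterministic and is not given $t$. Moreover:
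\begin{enumerate}
\item It makes at most $m^2+n(1+12nmT\Delta/\eps)^\Delta$ queries, in two non-adaptive rounds, with tolerance $\Omega\big(\eps^2\eta^2/(n^2m^7T^6)\big)$.
\item Its classical running time is $(2nmT/\eps)^{O(\Delta)}\poly(\log(2/\eta))$.
\item Each queried observable, and the output $W$, can be implemented to any precision $\zeta$ with $\poly(n,m,T,1/\zeta)$ gates.
\item On an arbitrary unitary $U$, it either reports failure or learns $U$ with error $\eps$.
\end{enumerate}
\end{thm}
\begin{proof}
We begin with the last item. If the algorithm does not fail, then $\Inf_j(V_j^\dagger U)\le18\gamma^2$ for every $j$. Lemma~\ref{lem:sew} gives $\fn{W-U\otimes U^\dagger}\le6n\gamma=\eps$.

Let $\mathcal B_H$ be the exceptional set of Lemma~\ref{lem:nonres}. Take $t\notin\mathcal B_H$ and write $tH=H_\kappa$. Then Eq.~\eqref{eq:hyp} holds for $Q=Q_U$: the first condition because $[U,H]=0$, and the second by that lemma. Eq.~\eqref{eq:delta} holds by Lemma~\ref{lem:queries}. By Lemma~\ref{lem:list} with $\mu=1$, each list $L_j$ contains a $y$ with $\Inf_j(e^{iH_y}U)\le16\gamma^2$. Its estimate is at most $17\gamma^2$, so the algorithm does not fail.

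The number of queries and their tolerance follow by substituting the values of $\gamma$, $\Gamma$ and $\delta$. We may take the parameters and the oracle answers to be rational numbers of logarithmic length. Each $y(g)$ is then found by solving an $m\times m$ rational linear system, which gives the running time. Finally, every listed $y$ has $\sum_a|y_a|\le2mT$. A product formula therefore implements $e^{\pm iH_y}$ with $\poly(n,m,T,1/\zeta)$ gates~\cite{lloyd}.
\end{proof}

\begin{remark}[Timing jitter]
Let an adversary choose $H$ and a window of length $w$ inside $[0,T]$, and let $t$ be drawn once, uniformly from that window. The algorithm then fails with probability at most $\eta/w$. An inverse-polynomial perturbation of the single number $t$ thus makes every instance learnable.
\end{remark}

\subsection{Learning the Hamiltonian from two times}

One long time does not determine $H$. For example, the coefficients $\lambda$ and $\lambda-\pi/t$ give the same evolution $e^{-it\lambda Z}$ up to a phase. Two times with a badly approximable ratio remove both this ambiguity and the exceptional set.

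\begin{thm}[Two times determine the Hamiltonian]\label{thm:two}
Let $t\ge1$ be known and let $\eps\in(0,1)$. There is a deterministic algorithm that, for every $H_\lambda\in\Ham(\calS,\Delta)$, outputs every coefficient $\lambda_a$ to within $\eps$. It makes statistical queries to the Choi states of $e^{-itH_\lambda}$ and $e^{-i\sqrt2\,tH_\lambda}$ with tolerance $1/\poly(m,t,1/\eps)$, and it runs in time $\poly(n)\,(2mt/\eps)^{O(\Delta)}$.
\end{thm}
\begin{proof}
Set $T=t$, $\kappa=t\lambda$ and $B=6mT$, and write $U_\mu=e^{-i\mu H_\kappa}$. Let $G$ be Hermitian with $\norm G\le B/2$. Applying Lemma~\ref{lem:sqrt2} to each matrix entry in an eigenbasis of $G$ gives, for every operator $O$,
\begin{equation}\label{eq:two}
\fn{[G,O]}^2\le B^4\Big(\fn{[e^{iG},O]}^2+\fn{[e^{i\sqrt2G},O]}^2\Big).
\end{equation}
Taking $G=-H_\kappa$ shows that Eq.~\eqref{eq:hyp} holds for $Q=Q_{U_1}+Q_{U_{\sqrt2}}$ and $\Gamma=B^2$.

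Set $\gamma=\eps/(10B^2)$. Estimate $Q$ using queries of tolerance $\delta/(4m)$, and build the lists $L_j$ as in Section~\ref{sec:reduction}. For each $y\in L_j$ and both $\mu\in\{1,\sqrt2\}$, estimate $\Inf_j(e^{i\mu H_y}U_\mu)$ with tolerance $\gamma^2$. Accept $y$ if both estimates are at most $29\gamma^2$. Since $(1+3\sqrt2)^2<28$, the second part of Lemma~\ref{lem:list} shows that some $y\in L_j$ is accepted.

For any accepted $y$, the first part of that lemma gives
\[
\Inf_j(e^{i\mu H_{y-\kappa}})\le(\sqrt{30}+1)^2\gamma^2\le42\gamma^2\qquad(\mu=1,\sqrt2).
\]
We have $\norm{H_{y-\kappa}}\le3mT=B/2$. Apply Eq.~\eqref{eq:two} to $G=H_{y-\kappa}$ and sum over $O\in\{X_j,Y_j,Z_j\}$. By Eq.~\eqref{eq:inf},
\[
|y^{(j)}-\kappa^{(j)}|^2=\Inf_j(H_{y-\kappa})\le84B^4\gamma^2\le\eps^2.
\]
Thus $y^{(j)}/t$ approximates $\lambda^{(j)}$ to within $\eps$. Every $P_a$ acts on some qubit, so all coefficients are recovered. The resources are counted as in Theorem~\ref{thm:main}.
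\end{proof}

\section{Exponential lower bounds}

In this section a learner \emph{succeeds} if it describes a state within trace distance $1/4$ of the target state. Its observables and running time are unrestricted. We first state the variance method of Ref.~\cite{ahs} in the form that we need.

\begin{lem}[Small variance implies hardness]\label{lem:hard}
Let $\phi$ be the density matrix of a random pure state. Suppose that $\norm{\E\phi}\le0.6$ and that $\Var\Tr[M\phi]\le\nu$ for all Hermitian $M$ with $\norm M\le1$. Let $\tau\le0.1$, and let $\rho$ be a random state that always satisfies $\norm{\rho-\phi}_1\le\tau/2$. There is a valid oracle $\QStat_\rho$ against which any learner making $q$ queries of tolerance at least $\tau$ succeeds with probability at most $4(q+1)\nu/\tau^2$.
\end{lem}
\begin{proof}
The oracle answers $\E\Tr[M\phi]$ whenever this is valid, and answers exactly otherwise. Fix the learner's randomness and consider the run in which every answer is this mean. Its queries $M_1,\dots,M_q$ and its output $\sigma$ do not depend on the target.

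By Chebyshev's inequality, except with probability $4(q+1)\nu/\tau^2$, all of $\Tr[M_1\phi],\dots,\Tr[M_q\phi]$ and $\Tr[\sigma\phi]$ are within $\tau/2$ of their means. In that event the mean answers are valid, the learner outputs $\sigma$, and $\Tr[\sigma\phi]\le0.65$. The trace distance from $\sigma$ to $\rho$ is then at least $0.35-\tau/4>1/4$.
\end{proof}

\begin{lem}[Variance of phase states]\label{lem:var}
Let $g$ be an injective map from a finite set $\mathcal X$ to $\F_2^J$ or $\mathbb Z^J$. Suppose that each $\sigma\ne0$ equals $g(z')-g(z)$ for at most $\nu|\mathcal X|$ pairs $(z,z')$. For a Haar-random character $\chi$ of the group, let
\[
\ket\psi=|\mathcal X|^{-1/2}\sum_{z\in\mathcal X}\chi(g(z))\ket z.
\]
Then $\E\ket\psi\bra\psi=I/|\mathcal X|$, and $\Var\bra\psi M\ket\psi\le\nu$ for all Hermitian $M$ with $\norm M\le1$.
\end{lem}
\begin{proof}
The first claim is the orthogonality of characters. Orthogonality and Cauchy--Schwarz also give
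\[
\Var\bra\psi M\ket\psi=\frac1{|\mathcal X|^2}\sum_{\sigma\ne0}\Big|\sum_{g(z')-g(z)=\sigma}M_{zz'}\Big|^2\le\frac\nu{|\mathcal X|}\sum_{z,z'}|M_{zz'}|^2\le\nu.\qedhere
\]
\end{proof}

\subsection{Large degree}

\begin{prop}[The degree must be bounded]\label{prop:degree}
Let $n=\Delta\ge2$ and $T=200\Delta^3$, and let $\calS$ consist of the strings $Z_i$ and $Z_iZ_j$. Consider a learner that is given $t$ and makes $q$ queries of tolerance $\tau\le0.1$. Suppose that, for every $H\in\Ham(\calS,\Delta)$, it succeeds on $e^{-iHt}$ with probability at least $2/3$ for all $t\in[0,T]$ outside a set of measure at most $1$. Then $(q+1)/\tau^2\ge2^{\Delta-3}$.
\end{prop}
\begin{proof}
Let $H\ket x=\sum_{i\le j}\theta_{ij}x_ix_j\ket x$ for $x\in\{0,1\}^\Delta$, where the $\theta_{ij}$ are independent and uniform in $[0,1/\Delta]$. Up to a multiple of the identity, $H\in\Ham(\calS,\Delta)$. Averaging over $t\in[T/2,T]$ gives a time at which the success probability, over the choice of $H$, is at least $\frac23(1-2/T)$.

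At that time, the angles $t\theta_{ij}\bmod2\pi$ are jointly within total variation distance $\Delta^2\cdot2\pi\Delta/t<0.07$ of uniform. The learner therefore succeeds with probability at least $1/2$ on uniform angles.

For uniform angles, the Choi state is an isometric image of the state in Lemma~\ref{lem:var}, with the integer vector $g(x)=(x_ix_j)_{i\le j}$. A nonzero difference $g(x')-g(x)$ determines the pair $(x,x')$. Indeed, its diagonal gives $x'-x$, and any row $i$ with $x_i\ne x_i'$ gives $x'$ or $-x$. Thus $\nu=2^{-\Delta}$, and Lemma~\ref{lem:hard} gives the bound.
\end{proof}

\subsection{Resonant times}

We now hide a hard phase oracle in a Hamiltonian of bounded degree. There are two obstacles. Each input qubit may appear in only a constant number of terms. Also, the Choi state gives us no clean workspace, so the construction must work on every state of the auxiliary qubits. Lemma~\ref{lem:functions} handles the first obstacle and Lemma~\ref{lem:ring} the second.

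\begin{lem}[Hard phases that read each bit a bounded number of times]\label{lem:functions}
Let $s>16$, $d=\lfloor s^{1/4}/8\rfloor$ and $L=42s$. There is an injective map $g:\F_2^{2s}\to\F_2^{12s}$ with the following properties.
\begin{enumerate}
\item It satisfies the hypothesis of Lemma~\ref{lem:var} with $\nu=2^{-d}$.
\item For every $a\in\F_2^{12s}$ there are $2\times2$ unitaries $G_1(z),\dots,G_L(z)$ such that
\[
G_L(z)\cdots G_1(z)=(-1)^{a\cdot g(z)}I\qquad\text{for all }z\in\F_2^{2s}.
\]
Each $G_j$ depends on at most one bit of $z$, and each bit affects at most $21$ of them.
\end{enumerate}
\end{lem}
\begin{proof}
Lemma~\ref{lem:code} provides permutations $\pi_1,\dots,\pi_5$ of $[s]$ and the linear maps
\[
\acc_\ell(y)_j=y_{\pi_\ell(1)}+\dots+y_{\pi_\ell(j)}\pmod2,
\]
such that for each $y\ne0$ some $\acc_\ell(y)$ has more than $d$ ones. For $z=(x,x')$, let $g(z)$ list the bits
\[
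x_j,\qquad x'_j,\qquad x_j\acc_\ell(x')_j,\qquad x'_j\acc_\ell(x)_j\qquad(j\in[s],\ \ell\in[5]).
\]

Suppose that $g(x+y,x'+y')-g(x,x')=\sigma\ne0$. The linear coordinates of $\sigma$ determine $(y,y')$, which must be nonzero. By symmetry assume that $y'\ne0$, and choose $\ell$ such that $\acc_\ell(y')$ has more than $d$ ones. The coordinates of $\sigma$ include
\[
x_j\acc_\ell(y')_j+y_j\acc_\ell(x'+y')_j\qquad(j\in[s]).
\]
For each $x'$, these fix more than $d$ bits of $x$. There are therefore at most $2^{2s-d}$ solutions, which proves the first part.

For the second part, the relation $XZ=-ZX$ gives, for bits $\alpha_j$ and $\beta_j$,
\[
\Big(\prod_jX^{\alpha_j}\Big)\Big(\prod_jZ^{\beta_j}\Big)X^{\alpha_s}Z^{\beta_s}\cdots X^{\alpha_1}Z^{\beta_1}=(-1)^{\sum_j\alpha_j(\beta_1+\dots+\beta_j)}I.
\]
Take $\beta_j=x'_{\pi_\ell(j)}$, and let $\alpha_j$ be $x_j$ times the corresponding bit of $a$. This word produces the part of the phase that comes from the coordinates $x_j\acc_\ell(x')_j$. It has length $4s$ and reads each bit at most twice. We use ten such words, one for each $\ell$ and each ordering of $x,x'$. The linear coordinates need $2s$ further scalar gates.
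\end{proof}

Next we construct a sparse hopping matrix that contains a long path. Changing the sign of one edge of the path moves \emph{every} eigenvalue from near an even integer to near an odd integer.

\begin{lem}[A spectrum that records a sign]\label{lem:ring}
For all large $r$ and $L=42\cdot2^r$, there are real symmetric matrices $h_+,h_-$ of size $N=2^{\Theta(r)}$ and norm $2^{O(r)}$, and distinct basis vectors $e_0,\dots,e_{L+1}$, with the following properties.
\begin{enumerate}
\item Both matrices are block tridiagonal, with blocks of size at most $2$.
\item For $1\le j\le L$, we have $h_\pm e_j\in\operatorname{span}\{e_{j-1},e_j,e_{j+1}\}$.
\item The matrix $h_-$ is obtained from $h_+$ by negating the entries $(e_0,e_1)$ and $(e_1,e_0)$.
\item Every eigenvalue of $h_+$ is within $2^{-\Omega(r^2)}$ of an even integer, and every eigenvalue of $h_-$ is within $2^{-\Omega(r^2)}$ of an odd integer.
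\end{enumerate}
\end{lem}

We prove this lemma after deriving the lower bound from it.

\begin{thm}[Hardness at a resonant time]\label{thm:resonant}
There are constants $\Delta_0$ and $c>0$ such that the following holds for infinitely many $n$. There are a time $t\le n^{O(1)}$ and a family of $9$-local $n$-qubit Hamiltonians $H_a$, with degree at most $\Delta_0$ and coefficients in $[-1,1]$, such that any learner that succeeds on every $e^{-iH_at}$ with probability at least $2/3$, using tolerance at least $n^{-c\log n}$, makes at least $2^{n^c}$ queries.
\end{thm}
\begin{proof}
Let $s=2^r$ with $r$ large, and take the objects given by Lemmas~\ref{lem:functions} and~\ref{lem:ring}.

\medskip\noindent\emph{One particle.}
For $a\in\F_2^{12s}$ and $z\in\F_2^{2s}$, define a Hermitian matrix $h_a(z)$ on $\mathbb C^N\otimes\mathbb C^2$ as follows. Start from $h_+\otimes I$. For each $j\in[L]$, multiply the $2\times2$ block $(e_{j+1},e_j)$ by $G_j(z)$ and the block $(e_j,e_{j+1})$ by $G_j(z)^\dagger$.

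Conjugate $h_a(z)$ by the block-diagonal unitary that equals $G_L(z)\cdots G_j(z)$ at $e_j$ for $j\in[L]$, and equals $I$ elsewhere. By property~2, this removes all the inserted gates and multiplies the blocks between $e_0$ and $e_1$ by $(-1)^{a\cdot g(z)}$. No other block changes. By property~3, $h_a(z)$ is unitarily equivalent to $h_+\otimes I$ if $a\cdot g(z)=0$, and to $h_-\otimes I$ otherwise. Each of its eigenvalues is therefore within $2^{-\Omega(r^2)}$ of an integer of parity $a\cdot g(z)$.

\medskip\noindent\emph{The Hamiltonian.}
Take $2s$ control qubits and a chain of $2N$ further qubits, so that $n=2s+2N=2^{\Theta(r)}$. On the chain, let $f_p=Z_1\cdots Z_{p-1}\,(\ket0\bra1)_p$ be the Jordan--Wigner annihilation operators. We index them in the block order of property~1, with the two internal states of each site adjacent. Define
\[
K_a=\pi\sum_z\ket z\bra z\otimes\sum_{p,q}h_a(z)_{pq}\,f_p^\dagger f_q.
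\]
A nonzero entry $h_a(z)_{pq}$ has $|p-q|\le7$ and depends on at most one bit of $z$. The operator $f_p^\dagger f_q$ acts only on the qubits from $p$ to $q$. Each control bit affects a bounded number of entries. Hence $K_a$ is $9$-local and has degree at most an absolute constant $\Delta_0$.

The non-identity Pauli coefficients of $K_a$ are at most $2^{O(r)}$, uniformly in $a$. Dropping the identity term changes the evolution only by a global phase. We may thus write $K_a=tH_a$, where $t=n^{O(1)}$ does not depend on $a$ and the coefficients of $H_a$ lie in $[-1,1]$.

\medskip\noindent\emph{The evolution.}
Fix $z$. On the sector with $k$ particles, each eigenvalue of $\sum_{p,q}h_a(z)_{pq}f_p^\dagger f_q$ is a sum of $k\le2N$ eigenvalues of $h_a(z)$. It is therefore within $2^{-\Omega(r^2)}$ of an integer of parity $k\,(a\cdot g(z))$. Up to the global phase, we obtain
\begin{equation}\label{eq:close}
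\norm{e^{-iH_at}-V_a}\le2^{-\Omega(r^2)},\qquad V_a:=\sum_z\ket z\bra z\otimes\big(Z^{\otimes2N}\big)^{a\cdot g(z)}.
\end{equation}

\medskip\noindent\emph{Hardness.}
Splitting the Choi state of $V_a$ according to the parity of the chain gives
\[
\ket{v(V_a)}=\frac{\ket{\mathrm{even}}+\ket{\psi_a}}{\sqrt2},\qquad\ket{\psi_a}=2^{-s}\sum_z(-1)^{a\cdot g(z)}\ket{z,\mathrm{odd}}.
\]
Here $\ket{\mathrm{even}}$ and the vectors $\ket{z,\mathrm{odd}}$ are orthonormal and do not depend on $a$. Let $\phi_a$ be the density matrix of this state, with $a$ uniformly random. For Hermitian $M$ with $\norm M\le1$,
\[
\Tr[M\phi_a]=\tfrac12\bra{\mathrm{even}}M\ket{\mathrm{even}}+\operatorname{Re}\bra{\mathrm{even}}M\ket{\psi_a}+\tfrac12\bra{\psi_a}M\ket{\psi_a}.
\]
The first term is constant. By Lemma~\ref{lem:var}, the second has second moment at most $4^{-s}$, and the third has standard deviation at most $2^{-d/2}/2$. Hence $\Var\Tr[M\phi_a]\le2^{-d}$. The same lemma gives $\norm{\E\phi_a}\le\frac12+2^{-s}+4^{-s}\le0.6$.

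Let $\tau=n^{-c\log n}$. If $c$ is small enough, Eq.~\eqref{eq:close} puts the Choi state of $e^{-iH_at}$ within $\tau/2$ of $\phi_a$ in trace norm. Lemma~\ref{lem:hard} then gives $q+1\ge\tau^22^d/6$. Since $d=n^{\Omega(1)}$, the theorem follows after decreasing $c$ if necessary.
\end{proof}

It remains to construct $h_\pm$. We use Markov's inequality for polynomials~\cite{be}: a real polynomial $p$ of degree at most $k$ on an interval of length $\Lambda$ satisfies $\sup|p'|\le(2k^2/\Lambda)\sup|p|$. The second and fourth steps use standard tools of numerical linear algebra, namely rank-one updates and the block Lanczos basis~\cite{gvl}.

\begin{proof}[Proof of Lemma~\ref{lem:ring}]
\emph{Step 1: two spectra that are hard to tell apart.}
Set $R=2\cdot3^{r+1}$, $J=16L^2$, $\Lambda=JR$ and $N=J2^r$. Let $k_1<\dots<k_N$ be the integers
\[
\ell R+\sum_{j=1}^r\xi_j3^j\qquad(0\le\ell<J,\ \xi_j\in\{0,1\}).
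\]
They are distinct multiples of $3$. Let $\alpha_i^+$ be the even element of $\{k_i,k_i+1\}$, let $\alpha_i^-$ be the odd one, and let $c_i=k_i+2$. All these numbers lie in $[0,\Lambda]$. Define
\[
P_\pm(E)=\prod_i(E-\alpha_i^\pm),\qquad P_0(E)=\prod_i(E-c_i).
\]
For any smooth function $\varphi$ on $[0,\Lambda]$, we have Prouhet's identity
\[
\sum_i\big(\varphi(\alpha_i^+)-\varphi(\alpha_i^-)\big)=\sum_{\ell=0}^{J-1}\ \sum_{\xi\in\{0,1\}^{r+1}}(-1)^{\xi_0+\dots+\xi_r}\,\varphi\Big(\ell R+\sum_{j=0}^r\xi_j3^j\Big).
\]
The inner sum is an iterated finite difference with steps $1,3,\dots,3^r$. Its modulus is therefore at most $3^{r(r+1)/2}\sup|\varphi^{(r+1)}|$.

Let $\mathcal C$ be the contour formed by the complex numbers at distance $R$ from $[0,\Lambda]$. For $E\in\mathcal C$, take $\varphi(y)$ to be a continuous branch of $\log(E-y)$. The whole sum then has modulus at most
\[
J\,3^{r(r+1)/2}\,r!\,R^{-(r+1)}\le J\,r!\,3^{-r^2/2}=2^{-\Omega(r^2)}.
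\]
Exponentiating gives
\begin{equation}\label{eq:ratio}
|P_+(E)/P_-(E)-1|\le2^{-\Omega(r^2)}\qquad(E\in\mathcal C).
\end{equation}

\medskip\noindent\emph{Step 2: realizing both spectra by rank-one updates.}
Partial fractions give
\begin{equation}\label{eq:pf}
\frac{P_\pm(E)}{P_0(E)}=1+\sum_i\frac{\beta_i^\pm}{E-c_i},\qquad\beta_i^\pm=(c_i-\alpha_i^\pm)\prod_{j\ne i}\frac{c_i-\alpha_j^\pm}{c_i-c_j}.
\end{equation}
The prefactor and the factors with $j<i$ are at least $1$. A factor with $j>i$ is at least $1-\frac2{3(j-i)}$. Hence
\[
\beta_i^\pm\ge\frac13\prod_{l=2}^N\Big(1-\frac1l\Big)=\frac1{3N}.
\]
Comparing the coefficients of $1/E$ at infinity gives $\sum_i\beta_i^\pm=\sum_i(c_i-\alpha_i^\pm)\le2N$.

Let $C=\operatorname{diag}(c_1,\dots,c_N)$, and let $b_\pm$ be the vectors with entries $(\beta_i^\pm)^{1/2}$. By Eq.~\eqref{eq:pf} and the matrix determinant lemma, $C-b_\pm b_\pm^\top$ has characteristic polynomial $P_\pm$. Write $b_\pm=u\pm w$, where $u=(b_++b_-)/2$ and $w=(b_+-b_-)/2$. Every entry of $u$ is at least $(3N)^{-1/2}$.

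\medskip\noindent\emph{Step 3: $w$ is almost orthogonal to $u,Cu,\dots,C^{2L}u$.}
Let $p$ be a real polynomial of degree at most $2L$, and let $S=\sup_{[0,\Lambda]}|p|$. Since $2(2L)^2/\Lambda=1/(2R)$, repeated use of Markov's inequality gives $|p^{(j)}|\le S(2R)^{-j}$ on $[0,\Lambda]$.

This has two consequences. First, Taylor expansion gives $|p|\le e^{1/2}S$ on $\mathcal C$. Second, every point of $[0,\Lambda]$ is within $R$ of some $c_i$, so
\[
S\le2\max_i|p(c_i)|\le2\sqrt{3N}\,|p(C)u|.
\]
By Eq.~\eqref{eq:pf} and the residue theorem,
\[
w^\top p(C)u=\frac14\sum_i(\beta_i^+-\beta_i^-)\,p(c_i)=\frac1{8\pi\mathrm i}\oint_{\mathcal C}p(E)\,\frac{P_-(E)}{P_0(E)}\Big(\frac{P_+(E)}{P_-(E)}-1\Big)\,dE.
\]
The contour has length $2^{O(r)}$, and $|P_-/P_0|\le1+2N/R$ on it. Together with Eq.~\eqref{eq:ratio}, this gives
\[
|w^\top p(C)u|\le2^{-\Omega(r^2)}\,|p(C)u|.
\]
Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{C^ju:0\le j\le2L\}$. We have shown that $|\Pi w|\le2^{-\Omega(r^2)}$. Put $w'=w-\Pi w$ and define
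\[
h_\pm=C-(u\pm w')(u\pm w')^\top.
\]
Since $|b_\pm|\le\sqrt{2N}$, the matrix $h_\pm$ is within $2^{-\Omega(r^2)}$ of $C-b_\pm b_\pm^\top$ in operator norm. Weyl's inequality gives property~4 and the norm bound. In particular $h_+\ne h_-$, so $w'\ne0$.

\medskip\noindent\emph{Step 4: a sparse basis.}
Let $\mathcal K_j=\operatorname{span}\{C^iu,C^iw':0\le i<j\}$. Call the orthogonal complement of $\mathcal K_{j-1}$ in $\mathcal K_j$ the $j$-th \emph{layer}. Each layer has dimension at most $2$. The $c_i$ are distinct and $u$ has no zero entry, so $u,Cu,\dots,C^{N-1}u$ are linearly independent. The layers therefore span $\R^N$. Since $C$ is symmetric and $C\mathcal K_j\subseteq\mathcal K_{j+1}$, the matrix $C$ is block tridiagonal with respect to the layers.

Let $e_0=w'/|w'|$, and let $e_1,\dots,e_{L+1}$ be the Gram--Schmidt orthonormalization of $u,Cu,\dots,C^Lu$. For $i,i'\le L$ we have $(C^iw')^\top C^{i'}u=w'^\top C^{i+i'}u=0$. Thus $e_j$ lies in the $j$-th layer for $1\le j\le L+1$, and $e_0,e_1$ form an orthonormal basis of the first layer. Complete these vectors to an orthonormal basis, layer by layer.

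In this basis,
\[
h_\pm=C-|u|^2e_1e_1^\top-|w'|^2e_0e_0^\top\mp|u|\,|w'|\,(e_0e_1^\top+e_1e_0^\top).
\]
All terms other than $C$ lie in the first layer, which gives property~1. By the Lanczos three-term recurrence, $Ce_1\in\operatorname{span}\{e_1,e_2\}$ and $Ce_j\in\operatorname{span}\{e_{j-1},e_j,e_{j+1}\}$ for $2\le j\le L$. This gives property~2. It also shows that $e_0^\top Ce_1=0$, which gives property~3.
\end{proof}

\section{Applications}

In both applications, $W$ is the unitary learned in Theorem~\ref{thm:main}.

\subsection{Time reversal and out-of-time-order correlators}

Every experiment used by Algorithm~\ref{alg:main} runs the unknown evolution once, in the forward direction. The output nevertheless implements $U^\dagger$ as well as $U$. For Pauli strings $A,B$ on the first register, replacing the four copies of $W$ one at a time and applying Cauchy--Schwarz gives
\[
\Big|4^{-n}\Tr\big[(W^\dagger AWB)^2\big]-2^{-n}\Tr\big[(U^\dagger AUB)^2\big]\Big|\le4\eps.
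\]
A quantum computer can estimate the first quantity by a Hadamard test. At almost all polynomial times, all these infinite-temperature correlators can therefore be obtained efficiently without reversing the physical system.

\subsection{Cross-platform verification of analog simulators}

Ref.~\cite{angrisani} proposed comparing the unitaries of two distant devices by learning them, and pointed to constant-depth circuits as a case where this is possible. Theorem~\ref{thm:main} extends the proposal to long analog evolutions.

Suppose that one party holds $U=e^{-iHt}$ and the other holds an arbitrary unitary $U'$. The first party runs Algorithm~\ref{alg:main} and sends the $n$ coefficient vectors that describe $W$. The second party can then prepare the state $\sigma_W$ defined after Definition~\ref{def:learn}, which satisfies
\[
\Big|\bra{v(U')}\sigma_W\ket{v(U')}-\big(1-D(U,U')^2\big)\Big|\le\eps.
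\]
This expectation value is a single statistical query, and it can be measured by a swap test. The protocol takes polynomial time and uses one classical message.

\begin{thebibliography}{99}

\bibitem{angrisani} A.~Angrisani. Learning unitaries with quantum statistical queries. \emph{Quantum} 9:1817, 2025.

\bibitem{agy} S.~Arunachalam, A.~B. Grilo, and H.~Yuen. Quantum statistical query learning. arXiv:2002.08240, 2020.

\bibitem{pch} C.~Cedillo Vayson de Pradenne, J.~Cotler, and H.-Y. Huang. Learning Hamiltonians at long times. arXiv:2606.05690, 2026.

\bibitem{zhao} H.~Zhao, L.~Lewis, I.~Kannan, Y.~Quek, H.-Y. Huang, and M.~C. Caro. Learning quantum states and unitaries of bounded gate complexity. \emph{PRX Quantum} 5:040306, 2024.

\bibitem{shallow} H.-Y. Huang, Y.~Liu, M.~Broughton, I.~Kim, A.~Anshu, Z.~Landau, and J.~R. McClean. Learning shallow quantum circuits. In \emph{STOC}, 2024.

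\bibitem{hkt} J.~Haah, R.~Kothari, and E.~Tang. Learning quantum Hamiltonians from high-temperature Gibbs states and real-time evolutions. \emph{Nature Physics} 20, 2024.

\bibitem{blmt} A.~Bakshi, A.~Liu, A.~Moitra, and E.~Tang. Structure learning of Hamiltonians from real-time evolution. In \emph{FOCS}, 2024.

\bibitem{shintong} M.~Shin and Y.~Tong. Hamiltonian learning and certification via eigenphase engineering. arXiv:2609.26596, 2026.

\bibitem{slo} M.~Shin, J.~Lee, and C.~Oh. Heisenberg-limited Hamiltonian learning without short-time control. arXiv:2604.27838, 2026.

\bibitem{qiranard} X.-L. Qi and D.~Ranard. Determining a local Hamiltonian from a single eigenstate. \emph{Quantum} 3:159, 2019.

\bibitem{quench} Z.~Li, L.~Zou, and T.~H. Hsieh. Hamiltonian tomography via quantum quench. \emph{Physical Review Letters} 124:160502, 2020.

\bibitem{zhan} Y.~Zhan, A.~Elben, H.-Y. Huang, and Y.~Tong. Learning conservation laws in unknown quantum dynamics. \emph{PRX Quantum} 5:010350, 2024.

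\bibitem{cui} L.~Cui, T.~Schuster, L.~Mao, H.-Y. Huang, and F.~Brand\~ao. Random unitaries from Hamiltonian dynamics. arXiv:2510.08434, 2025.

\bibitem{anw} P.~Arrighi, V.~Nesme, and R.~Werner. Unitarity plus causality implies localizability. \emph{Journal of Computer and System Sciences} 77(2), 2011.

\bibitem{ahs} S.~Arunachalam, V.~Havl\'i\v{c}ek, and L.~Schatzki. On the role of entanglement and statistics in learning. In \emph{NeurIPS}, 2023.

\bibitem{feynman} R.~P. Feynman. Quantum mechanical computers. \emph{Foundations of Physics} 16, 1986.

\bibitem{barrington} D.~A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathrm{NC}^1$. \emph{Journal of Computer and System Sciences} 38(1), 1989.

\bibitem{bms} L.~Bazzi, M.~Mahdian, and D.~A. Spielman. The minimum distance of turbo-like codes. \emph{IEEE Transactions on Information Theory} 55(1), 2009.

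\bibitem{pte} P.~Borwein and C.~Ingalls. The Prouhet--Tarry--Escott problem revisited. \emph{L'Enseignement Math\'ematique} 40, 1994.

\bibitem{mo} A.~Montanaro and T.~J. Osborne. Quantum Boolean functions. \emph{Chicago Journal of Theoretical Computer Science}, 2010.

\bibitem{lloyd} S.~Lloyd. Universal quantum simulators. \emph{Science} 273:1073--1078, 1996.

\bibitem{be} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{gvl} G.~H. Golub and C.~F. Van Loan. \emph{Matrix Computations}. 4th edition, Johns Hopkins University Press, 2013.

\end{thebibliography}

\appendix
\section{Useful lemmas}

\begin{lem}\label{lem:exp}
The bounds in Eq.~\eqref{eq:exp} hold for all Hermitian $A$ and $B$.
\end{lem}
\begin{proof}
The derivative of $e^{isA}e^{i(1-s)B}$ has norm $\fn{A-B}$. Integrating over $s\in[0,1]$ gives the first bound.

The derivative of $e^{i(1-s)(A+B)}e^{isA}e^{isB}$ has norm $\fn{[e^{isA},B]}$. Comparing entries in an eigenbasis of $A$ shows that this is at most $s\fn{[A,B]}$. Integrating gives the second bound.
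\end{proof}

\begin{lem}\label{lem:sqrt2}
If $B\ge2$ and $|\omega|\le B$, then $\omega^2\le B^4\big(|1-e^{i\omega}|^2+|1-e^{i\sqrt2\omega}|^2\big)$.
\end{lem}
\begin{proof}
If $|\omega|\le\pi$, use $|1-e^{i\omega}|\ge2|\omega|/\pi$. Otherwise let $\theta=|\omega|/(2\pi)>1/2$, and let $p$ and $q$ be the integers nearest to $\theta$ and $\sqrt2\theta$. Then $1\le p\le2\theta$ and $1\le q\le3\theta$. Since $2p^2-q^2$ is a nonzero integer,
\[
\frac1{6\theta}\le\frac1{\sqrt2p+q}\le|\sqrt2p-q|\le\sqrt2\,|\theta-p|+|\sqrt2\theta-q|.
\]
So one of $\theta$ and $\sqrt2\theta$ is at distance at least $1/(15\theta)$ from the integers. We have $|1-e^{2\pi ix}|\ge4\operatorname{dist}(x,\mathbb Z)$ for real $x$. One of the two moduli is therefore at least $4/(15\theta)\ge1/|\omega|\ge|\omega|/B^2$.
\end{proof}

\begin{lem}[Distance of a turbo-like code, cf.\ Ref.~\cite{bms}]\label{lem:code}
Let $s>16$ and $d=\lfloor s^{1/4}/8\rfloor$. There are five permutations of $[s]$ such that, for every nonzero $y\in\F_2^s$, at least one of them gives more than $d$ nonzero prefix sums $y_{\pi(1)}+\dots+y_{\pi(j)}$ modulo $2$.
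\end{lem}
\begin{proof}
Fix $y$ of Hamming weight $w\ge1$ and choose $\pi$ uniformly. The ones of the permuted vector occupy a uniformly random set of positions $p_1<\dots<p_w$. The number of nonzero prefix sums is $(p_2-p_1)+(p_4-p_3)+\cdots$, with a last term $s+1-p_w$ if $w$ is odd.

This number can be at most $d$ only if $w\le2d$, so assume that $w\le2d$. Draw the $w$ positions one at a time without replacement. If the number is at most $d$, then at least $\lceil w/2\rceil$ draws land within distance $d$ of an earlier draw or of $s+1$. Given the past, each draw does so with probability at most $2dw/(s/2)\le8d^2/s$. The event therefore has probability at most
\[
2^w(8d^2/s)^{w/2}\le s^{-w/4}.
\]
For five independent permutations, a union bound over $y$ bounds the probability of failure by $\sum_{w\ge1}s^w\,s^{-5w/4}<1$.
\end{proof}

\end{document}
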